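# Experts Can Be Learned Before Their Gates: Linear Sample Complexity under Quadratic Sigmoid Gating

Claude

*Autonomous unpublished manuscript*

**Abstract.** A row of sigmoid self-attention is a mixture of experts whose gates have quadratic scores. In dimension $d$, each gate has order $d^2$ parameters and each expert has order $d$. Existing rates for these experts are deduced from rates for the whole regression function, so they also pay for the gates. We show that this cost is avoidable for Gaussian inputs and a bounded number of nondegenerate experts. The experts can be estimated to accuracy $\epsilon$ from $\Theta(d\epsilon^{-2})$ samples, the same order as when the gates are known, although the regression function requires $\Omega(d^2\epsilon^{-2})$. The expert rate covers linear, polynomial and GELU experts, and it holds for softmax gates too. Least squares does not attain it: with polynomial experts, its error stays bounded away from zero until the sample size is of order $d^2$. The proof rests on a dimension-free inverse inequality, in which the part of a gate that cannot be learned appears as a Gaussian random intercept.

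## 1 Introduction

Sigmoid self-attention [2] replaces the softmax of the Transformer by an entrywise sigmoid. Yan et al. [1] study its sample complexity by viewing an attention row as a mixture of experts (MoE) with quadratic affinity scores. The values play the role of experts, and the query–key products determine the gates. They first show that least squares learns the regression function, and then transfer its rate to the experts. The same route is taken in [3, 4, 5], always in fixed dimension.

Quadratic scores make this route expensive when the dimension grows. Almost all parameters of the model belong to the gates, while the sample complexity of interest concerns only the experts. This raises a question: *must one learn the gates in order to learn the experts?*

One might expect so. An expert is observed only after multiplication by its gate, and only in a sum with the other experts. Even its scale is confounded with the gate. We show that the experts can nevertheless be learned at the rate available to an oracle who knows every gate.

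**Contributions.** Our results are summarized in Table 1.

*1. A barrier for the existing route.* Every estimator of the regression function needs order $d^2$ samples (Proposition 1). Below that sample size, least squares also gets the experts wrong by a constant amount (Theorem 1).

*2. The optimal sample complexity of the experts.* A minimum distance estimator recovers the experts at the minimax rate $\sqrt{d/n}$, with no logarithmic factor and without knowing their number (Theorem 2). The gates may be correlated with the experts and may have both large and small eigenvalues. The result applies to multi-head sigmoid attention (Corollary 1) and to softmax gating (Theorem 3).

**Table 1.** Sample complexity in dimension $d$ for accuracy $\epsilon$.

| Target | Method | Sample size |
|---|---|---|
| Regression function | any | $\Omega(d^2\epsilon^{-2})$ |
| Polynomial experts | least squares | constant error for $d\le n\le cd^2$ |
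| Experts, gates known | any | $\Omega(d\epsilon^{-2})$ |
| Experts, gates unknown | minimum distance (ours) | $\mathcal O(d\epsilon^{-2})$ |

## 2 Background: Attention as a Mixture of Experts

Let $\sigma(z)=(1+e^{-z})^{-1}$. Given tokens $x_1,\dots,x_T\in\mathbb R^d$, one entry in the first output row of an $H$-head sigmoid attention layer is

$$
\mathrm{Attn}(x)=\sum_{h=1}^H\sum_{j=1}^T\sigma(x_1^\top B_hx_j)\,v_h^\top x_j. \tag{1}
$$

Here $B_h$ is the query–key matrix of head $h$, and $v_h$ is its value vector. As a function of the concatenated input, (1) is an MoE with $HT$ linear experts and quadratic scores [1, 5].

One head gives a first hint that the gates can be avoided. For independent standard Gaussian tokens, the symmetry $x_1\mapsto-x_1$ yields $2\,\mathbb E[\mathrm{Attn}(x)x_2]=\sum_hv_h$. This identifies the value vector when $H=1$. It does not separate two heads, and it does not extend to general quadratic scores.

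## 3 Problem Setup

We observe $n$ independent copies of $(X,Y)$, where

$$
Y=f_{G_*}(X)+\varepsilon,\qquad X\sim\mu:=\mathcal N(0,I_d),\qquad \varepsilon\sim\mathcal N(0,\nu).
$$

The noise is independent of $X$, and $\nu>0$ is known. A model $G$ has $K$ experts, where $1\le K\le N$ and only $N$ is known. Its regression function is

$$
f_G(x)=\sum_{i=1}^K\sigma(s_i(x))\,\phi(\ell_i(x)), \tag{2}
$$

$$
s_i(x)=x^\top A_ix-\operatorname{tr}A_i+b_i^\top x+c_i,\qquad \ell_i(x)=\alpha_i^\top x+\beta_i,
$$

with $A_i$ symmetric. These are the fully quadratic scores of [1], with the intercept shifted so that $\mathbb Es_i(X)=c_i$.

The activation $\phi$ is real analytic, and it and all its derivatives grow at most polynomially. Its only zero is at the origin, where $\phi(u)=\phi_0u^p+\mathcal O(u^{p+1})$ with $\phi_0\ne0$. If $p$ is even, we require $\phi$ to be even. Examples are $u^p$ for any $p\ge1$, GELU, SiLU and $\tanh$.

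**Notation.** We write $\|\cdot\|_\mu$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the $L^2(\mu)$, Frobenius and operator norms. The positive constants $c,C$, and those implicit in $\lesssim$, depend only on $\phi,\nu,N$ and the numbers $R,\kappa$ below. They never depend on $d$ or $n$.

**Parameter space.** Let $\mathcal G_d=\mathcal G_d(R,\kappa)$ be the set of models satisfying two conditions.

**(A1)** $\|s_i\|_\mu\le R$ and $\|\ell_i\|_\mu\le R$ for all $i$.

**(A2)** For every unit vector $a\in\mathbb R^K$, we have $\|\sum_ia_i\alpha_i\|\ge\kappa$, and $\|\sum_ia_iA_i-B\|_F\ge\kappa$ for every matrix $B$ of rank at most $4N$.

Condition (A1) keeps the scores and the experts of order one. Condition (A2) says that the slopes are linearly independent, and that the score matrices remain independent after a few directions are discarded. For large $d$ and suitable $R,\kappa$, both hold with high probability for orthonormal slopes, bounded $b_i,c_i,\beta_i$, and independent symmetric Gaussian matrices with entries of variance $d^{-2}$. We write $\mathcal G_d^\circ:=\mathcal G_d(R/2,2\kappa)$ for the models that satisfy the conditions with slack.

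**Expert loss.** A *relabeling* permutes the experts together with their gates. If $\phi$ is even, it may also change the signs of some $\ell_i$. Pad each list of experts with $\ell_i=0$ to length $N$, and define

$$
\mathcal L(G,G'):=\min_{\text{relabelings}}\ \sum_{i=1}^N\|\ell_i-\ell_i'\|_\mu .
$$

Under (A1), this loss also controls the errors $\|\phi(\ell_i)-\phi(\ell_i')\|_\mu$ up to a constant.

**A barrier at the regression function.** The following lower bounds reflect the two parameter counts.

**Proposition 1.** *If $\mathcal G_d^\circ$ is nonempty, then*

$$
\inf_{\widehat f}\sup_{G\in\mathcal G_d}\mathbb P_G\Big(\|\widehat f-f_G\|_\mu\ge c\min\{1,d/\sqrt n\}\Big)\ge\frac12,
$$

$$
\inf_{\widehat G}\sup_{G\in\mathcal G_d}\mathbb P_G\Big(\mathcal L(\widehat G,G)\ge c\min\{1,\sqrt{d/n}\}\Big)\ge\frac12 .
$$

*The second bound holds even if all gates are known.*

The proof is in Appendix B.1. An argument that bounds the expert error by the regression error therefore cannot guarantee fewer than order $d^2\epsilon^{-2}$ samples.

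## 4 Sample Complexity of Expert Estimation

Section 4.1 shows that the barrier applies to least squares itself. Section 4.2 removes it with a different estimator, and Section 4.3 returns to attention.

### 4.1 Least Squares

Let $\mathcal R_n(G):=n^{-1}\sum_{k=1}^n(Y_k-f_G(X_k))^2$.

**Theorem 1.** *Let $\phi(u)=u^p$, $G_*\in\mathcal G_d^\circ$ and $n\ge d$. Let $\mathcal M\supseteq\mathcal G_d$ be any set of models with at most $N$ experts. With probability at least $1-C\sqrt n/d$,*

$$
\inf_{G\in\mathcal M:\ \mathcal L(G,G_*)\le c}\mathcal R_n(G)\ \ge\ \inf_{G\in\mathcal M}\mathcal R_n(G)+c .
$$

The proof is in Appendix B.2. When $d\le n\ll d^2$, every exact or near minimizer has incorrect experts, even if $N$ is the true number of experts. The reason is that a small change in the matrices $A_i$ can set the gates almost arbitrarily on the sample. Enlarging the experts then lets the model absorb more noise.

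### 4.2 Minimum Distance Estimation

We instead match statistics that concentrate with order $d$ samples. Write $\bar X=(1,X^\top)^\top$ and $\mathrm i=\sqrt{-1}$. For $t\in\mathbb R$ and $\omega\in\mathbb R^d$, set

$$
\Phi_G(t,\omega):=\mathbb E\big[e^{\mathrm i(tf_G(X)+\omega^\top X)}\bar X\bar X^\top\big],\qquad
\widehat\Phi_n(t,\omega):=\frac{e^{\nu t^2/2}}n\sum_{k=1}^ne^{\mathrm i(tY_k+\omega^\top X_k)}\bar X_k\bar X_k^\top .
$$

With $\|\Phi\|_*:=\sup_{|t|\le1,\|\omega\|\le1}\|\Phi(t,\omega)\|_{\rm op}$, our estimator is

$$
\widehat G_n\in\operatorname*{argmin}_{G\in\mathcal G_d}\|\Phi_G-\widehat\Phi_n\|_* . \tag{3}
$$

A measurable minimizer exists by compactness and continuity.

**An extended loss.** Put $\Gamma_{ij}:=2\operatorname{tr}(A_iA_j)$. For models with the same number of experts, let $\rho(G,G')$ be the minimum over relabelings of

$$
\sum_i\Big(\|A_i-A_i'\|_{\rm op}+\|b_i-b_i'\|+|c_i-c_i'|+\|\alpha_i-\alpha_i'\|+|\beta_i-\beta_i'|\Big)+\sum_{i,j}|\Gamma_{ij}-\Gamma_{ij}'| .
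$$

Otherwise let $\rho(G,G'):=1$. On $\mathcal G_d$ we have $\mathcal L\lesssim\rho\lesssim1$.

**Theorem 2.** *For every $d$ and all $G,G'\in\mathcal G_d$,*

$$
\|\Phi_G-\Phi_{G'}\|_*\ \gtrsim\ \rho(G,G'). \tag{4}
$$

*Consequently, for every $G_*\in\mathcal G_d$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal L(\widehat G_n,G_*)\ \lesssim\ \rho(\widehat G_n,G_*)\ \lesssim\ \sqrt{\frac{d+\log(1/\delta)}n}. \tag{5}
$$

The proof is in Appendices B.3 and B.4. We record three consequences.

*(i) Experts.* Together with Proposition 1, the theorem gives the minimax sample complexity $\Theta(d\epsilon^{-2})$ for small $\epsilon$. Not knowing the gates costs only a constant factor.

*(ii) Number of experts.* Since $\rho<1$ forces equal numbers of experts, $\mathcal O(d+\log(1/\delta))$ samples determine $K$.

*(iii) Gates.* The matrices $A_i$ are recovered in operator norm, along with their inner products. This is much weaker than learning the gates. Two independent matrices from the Gaussian example of Section 3 are $\mathcal O(d^{-1/2})$ apart in operator norm, yet their scores are nearly uncorrelated.

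The idea behind (4) is as follows. The many small eigenvalues of $A_i$ together contribute a nearly Gaussian term to the score, and only the covariance of these terms matters for $\Phi_G$. A normal approximation alone would leave a bias that does not decrease with $n$. We avoid it by treating the covariance as an extra parameter and proving first-order identifiability of the enlarged model.

### 4.3 Sigmoid Self-Attention

**Corollary 1.** *Let the regression function be (1), with independent standard Gaussian tokens. Suppose that $\|v_h\|$, $\|B_h\|_F$ and $|\operatorname{tr}B_h|$ are at most $R$. Suppose also that, for every unit $a\in\mathbb R^H$, we have $\|\sum_ha_hv_h\|\ge\kappa$, and $\sum_ha_h(B_h+B_h^\top)/2$ is at Frobenius distance at least $\kappa$ from all matrices of rank at most $8HT$. Then there is an estimator such that, with probability at least $1-\delta$ and after permuting the heads,*

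$$
\sum_{h=1}^H\|\widehat v_h-v_h\|\le C(H,T,R,\kappa,\nu)\sqrt{\frac{d+\log(1/\delta)}n}.
$$

**Sample complexity comparison.** The bound does not involve the head dimension $d_k$, which bounds the rank of $B_h$. In contrast, estimating a query–key matrix of rank $d_k$ in Frobenius norm takes $\Omega(dd_k\epsilon^{-2})$ samples. Both claims are proved in Appendix B.5.

## 5 Conclusion

In a nondegenerate MoE with quadratic scores, the experts can be learned from a factor of order $d$ fewer samples than the function they define. For polynomial experts, least squares loses this factor at constant accuracy.

Our analysis has several limitations. It uses Gaussian inputs and a known noise variance, and it does not cover ReLU experts. Condition (A2) excludes the colliding experts that drive the over-specified rates in [1]. The constant in (4) comes from compactness, so its dependence on $N$, and hence on the context length, is not explicit. Finally, we do not know whether the rate (5) can be attained in polynomial time.

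---

# Supplement

Appendix A discusses related works. Appendix B proves the results of Sections 3 and 4. Appendix C treats softmax gating.

## A Related Works

Expert estimation rates in fixed dimension are given for sigmoid gates in [1, 4], for quadratic softmax gates in [3], and for gated attention in [5]. Recent bounds with explicit dimension dependence concern the regression function. Ghosh et al. [6] bound the squared error of least squares in terms of the total number of expert and gate parameters. Zucker et al. [7] study multi-head attention with entrywise activations, and their upper bounds include the number of query–key parameters. To our knowledge, no earlier rate for the individual experts in (2) avoids the cost of the score matrices.

The closest earlier work is that of Makkuva et al. [8], who proposed estimating experts before gates through moment tensors of Gaussian inputs. Their scores are linear and orthogonal to all expert slopes, and each response comes from a single randomly selected expert. Gates and experts then have parameter counts of the same order, so the gap studied here does not arise. Chen and Li [9] estimate the sum of the value matrices of softmax attention by a correlation, as in Section 2. Kong and Valiant [10] show that the quality of the best linear predictor can be estimated from too few samples to learn it.

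Several ingredients have precedents. Minimum distance estimation for random coefficient regression appears in [11]. Weighted second moments underlie principal Hessian directions [12] and Fourier PCA [13], and dimension-free moment comparisons for Gaussian mixtures appear in [14]. It is classical that limits of Gaussian quadratic forms acquire an independent Gaussian part; see [15, 16], and [17] for a related use in learning theory. Lemma 2 is an elementary instance of compactness modulo rotations [18]. The division into global and local parts follows the practice of [1, 3, 4].

## B Proofs of the Results in Sections 3 and 4

We use Gaussian hypercontractivity [19, Chapter 5]: a polynomial $q$ of degree at most two in Gaussian variables satisfies $\|q\|_{L^r}\le(r-1)\|q\|_{L^2}$ for $r\ge2$.

Set $r_0:=\min\{R/2,\ \kappa/(4\sqrt N)\}$. Since $\|s_i\|_\mu^2=2\|A_i\|_F^2+\|b_i\|^2+c_i^2$, a model in $\mathcal G_d^\circ$ stays in $\mathcal G_d$ when each $s_i$ and $\ell_i$ moves by at most $r_0$ in $L^2(\mu)$.

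### B.1 Proof of Proposition 1

Suppose that a family of regression functions is indexed by a ball of constant radius in $\mathbb R^m$, and that $\|f_\vartheta-f_{\vartheta'}\|_\mu\lesssim\|\vartheta-\vartheta'\|$. A ball of radius $r$ contains $8^m$ points at mutual distance at least $r/8$. The Kullback–Leibler divergences between the corresponding samples are $\mathcal O(nr^2)$. For $r=c\min\{1,\sqrt{m/n}\}$ they are at most $(m\log8)/6$. By Fano's inequality, every test among these points errs with probability at least $1/2$.

Fix a model in $\mathcal G_d^\circ$. For the second bound, vary only $\alpha_1$, so that $m=d$. The Lipschitz condition follows from the polynomial growth of $\phi'$. By (A2) and the choice of $r_0$, the identity relabeling is optimal, so $\mathcal L=\|\alpha_1-\alpha_1'\|$.

For the first bound, vary only $A_1$, so that $m=d(d+1)/2$. Then

$$
|f_G-f_{G'}|=|\phi(\ell_1)|\,|\sigma(s_1)-\sigma(s_1')|,
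$$

and hypercontractivity gives the Lipschitz condition. Choose a constant $M$ such that the event

$$
\mathcal E=\{|s_1|\le M,\ |s_1'|\le M,\ M^{-1}\le|\ell_1|\le M\}
$$

has probability at least $1-1/324$. This is possible because $\ell_1(X)$ is Gaussian with standard deviation at least $\kappa$. Put $q=s_1-s_1'$. On $\mathcal E$ we have $|f_G-f_{G'}|\gtrsim|q|$, while

$$
\mathbb E[q^2\mathbf 1_{\mathcal E^c}]\le9\|q\|_\mu^2\,\mathbb P(\mathcal E^c)^{1/2}\le\tfrac12\|q\|_\mu^2 .
$$

Thus $\|f_G-f_{G'}\|_\mu\gtrsim\|A_1-A_1'\|_F$, and the first bound follows. ∎

### B.2 Proof of Theorem 1

We may assume $n\le d^2$. Define the interval

$$
I(x):=\Big\{\sum_ig_i\,\ell_i^*(x)^p:\ g\in[0,1]^K\Big\},
$$

which contains $0$ and $f_{G_*}(x)$. Put $a=1+r_0/R$ and

$$
\mathsf r=\mathbb E\operatorname{dist}(Y,I(X))^2,\qquad\widetilde{\mathsf r}=\mathbb E\operatorname{dist}(Y,a^pI(X))^2 .
$$

**Step 1 - Larger experts reach more responses.** The second integrand never exceeds the first. For a large constant $M_0$, the event

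$$
\{\ell_1^*\ge1,\ \max_i|\ell_i^*|\le M_0,\ \varepsilon\ge(1+a^p)NM_0^p\}
$$

has probability bounded below. On it, $Y\ge\max a^pI(X)$ and $\max I(X)\ge1$, so the integrands differ by at least $(a^p-1)^2$. Hence $\mathsf r-\widetilde{\mathsf r}\ge6\gamma$ for a constant $\gamma>0$.

**Step 2 - A competitor with risk close to $\widetilde{\mathsf r}$.** Choose measurable gate values that realize the point of $a^pI(X)$ nearest to $Y$, and clip them slightly away from $0$ and $1$. Their logits $z_i(X,Y)$ are bounded by a constant and satisfy

$$
\mathbb E\Big(Y-\sum_i\sigma(z_i)(a\ell_i^*)^p\Big)^2\le\widetilde{\mathsf r}+\gamma . \tag{6}
$$

Set

$$
H_k=X_kX_k^\top-I_d,\qquad\delta_{ki}=z_i(X_k,Y_k)-s_i^*(X_k),\qquad\Delta_i=d^{-2}\sum_k\delta_{ki}H_k .
$$

Let $\widetilde G$ have experts $a\ell_i^*$, matrices $A_i^*+\Delta_i$, and the true $b_i^*,c_i^*$.

All moments of $\delta_{ki}$ are bounded, and Bessel's inequality gives $\|\mathbb E[\delta_{ki}H_k]\|_F^2\le2\mathbb E\delta_{ki}^2$. Therefore

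$$
\mathbb E\|\Delta_i\|_F^2\lesssim d^{-4}(nd^2+n^2)\lesssim n/d^2 .
$$

In particular, $\widetilde G\in\mathcal G_d$ with probability $1-\mathcal O(n/d^2)$. If $\Delta_i^{(k)}$ denotes the sum without its $k$-th term, then

$$
\widetilde s_i(X_k)-z_i(X_k,Y_k)=\delta_{ki}\big(d^{-2}\|H_k\|_F^2-1\big)+\operatorname{tr}(\Delta_i^{(k)}H_k).
$$

The first term has second moment $\mathcal O(1/d)$, since $\|H_k\|_F^2=\|X_k\|^4-2\|X_k\|^2+d$. By independence, the second has second moment $2\mathbb E\|\Delta_i^{(k)}\|_F^2\lesssim n/d^2$.

By Cauchy–Schwarz, $\mathcal R_n(\widetilde G)$ differs from the empirical version of the left side of (6) by $\mathcal O(\sqrt n/d)$ in $L^1$. The inequalities of Markov and Chebyshev give $\mathcal R_n(\widetilde G)\le\widetilde{\mathsf r}+2\gamma$ with probability $1-\mathcal O(\sqrt n/d)$.

**Step 3 - Correct experts cannot do much better than $\mathsf r$.** Let $r_k=\operatorname{dist}(Y_k,I(X_k))\le|\varepsilon_k|$. Call $k$ *regular* if $r_k\le M$ and $\max_i|\ell_i^*(X_k)|\le M$. For a large constant $M$, with probability $1-\mathcal O(1/n)$,

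$$
\frac1n\sum_{k\text{ regular}}r_k^2\ge\mathsf r-2\gamma,\qquad\Big\|\frac1n\sum_k\bar X_k\bar X_k^\top\Big\|_{\rm op}\le C .
$$

The second inequality is the usual bound for a Gaussian sample covariance when $n\ge d$.

On this event, let $\mathcal L(G,G_*)\le\eta^2\le1$. After relabeling, all but $C\eta n$ indices satisfy $\max_i|\ell_i-\ell_i^*|(X_k)\le\eta$. At such a regular index, $f_G(X_k)$ lies within $C\eta$ of $I(X_k)$, whatever the gates of $G$ are. Hence $\mathcal R_n(G)\ge\mathsf r-2\gamma-C\eta$. For a small constant $\eta$, this exceeds $\mathcal R_n(\widetilde G)$ by at least $\gamma$. ∎

### B.3 Proof of Theorem 2

We first place models of all dimensions in one space.

**Gaussian quadratic systems.** Let $X$ now be an infinite sequence of independent standard Gaussians. A *system* is a tuple $\theta=((A_j,b_j,c_j)_{j\le m},\Gamma)$. Here $A_j$ is a symmetric Hilbert–Schmidt operator on $\ell^2$, $b_j\in\ell^2$, $c_j\in\mathbb R$, and the symmetric matrix $\Gamma$ satisfies

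$$
\Sigma:=\Gamma-\big(2\operatorname{tr}(A_jA_k)\big)_{j,k}\succeq0 .
$$

The system defines a random vector $Z$ by

$$
Z_j=q_j(X)+\zeta_j,\qquad q_j(X)=\sum_{a,a'}(A_j)_{aa'}(X_aX_{a'}-\mathbf 1_{a=a'})+b_j^\top X+c_j,
$$

where $\zeta\sim\mathcal N(0,\Sigma)$ is independent of $X$. We write $\nabla q_j=2A_jX+b_j$ and $\mathbb E_\theta\Psi=\mathbb E\Psi(Z)$, and use the norm

$$
|\theta|=\sum_j\big(\|A_j\|_{\rm op}+\|b_j\|+|c_j|\big)+\sum_{j,k}|\Gamma_{jk}| .
$$

Since $2\|A_j\|_F^2\le\Gamma_{jj}$, all moments of $Z_j$ and $\|\nabla q_j\|$ are bounded on bounded sets of systems.

A *direction* $\dot\theta$ is a tuple of the same type without the constraint on $\Gamma$. Let $\dot q_j$ be its polynomials, and set

$$
\dot\Sigma_{jk}=\dot\Gamma_{jk}-2\operatorname{tr}(\dot A_jA_k+A_j\dot A_k),
$$

$$
\Lambda_\Psi(\theta;\dot\theta)=\mathbb E\Big[\sum_j\dot q_j(X)\,\partial_j\Psi(Z)+\frac12\sum_{j,k}\dot\Sigma_{jk}\,\partial_{jk}\Psi(Z)\Big]. \tag{7}
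$$

**Lemma 1.** *Let $\Psi:\mathbb R^m\to\mathbb R$ be smooth, with all derivatives of polynomial growth. The following hold on any bounded set of systems, with constants depending on $\Psi$ and on the bound.*

*(a) $|\mathbb E_{\theta'}\Psi-\mathbb E_\theta\Psi|\lesssim|\theta'-\theta|$.*

*(b) If $\theta_n,\theta_n'\to\theta$ and $(\theta_n'-\theta_n)/\rho_n\to\dot\theta$, then $(\mathbb E_{\theta_n'}\Psi-\mathbb E_{\theta_n}\Psi)/\rho_n\to\Lambda_\Psi(\theta;\dot\theta)$.*

*(c) For systems on $\mathbb R^d$ with $\Sigma=0$, let $\mathsf M_\Psi(\theta)=\mathbb E[\Psi(Z)(XX^\top-I_d)]$. Then*

$$
\Big\|\mathsf M_\Psi(\theta')-\mathsf M_\Psi(\theta)-2\sum_j(\mathbb E_\theta\partial_j\Psi)(A_j'-A_j)\Big\|_F\lesssim|\theta'-\theta| .
$$

Part (c) bounds a Frobenius norm, although $|\theta'-\theta|$ controls $A_j'-A_j$ only in operator norm.

*Proof.* For smooth $\psi$, Gaussian integration by parts gives

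$$
\mathbb E[\dot q_j\psi(X)]=\dot c_j\mathbb E\psi+\dot b_j^\top\mathbb E\nabla\psi+\operatorname{tr}(\dot A_j\mathbb E\nabla^2\psi).
$$

Apply this to $\psi=\partial_j\Psi(Z)$ in (7). The terms $\operatorname{tr}(\dot A_jA_k)$ cancel, leaving

$$
\Lambda_\Psi(\theta;\dot\theta)=\mathbb E\Big[\sum_j\dot c_j\partial_j\Psi+\sum_{j,k}\big(\dot b_j^\top\nabla q_k+\tfrac12\dot\Gamma_{jk}\big)\partial_{jk}\Psi+\sum_{j,k,l}\nabla q_k^\top\dot A_j\nabla q_l\,\partial_{jkl}\Psi\Big].
$$

In infinite dimension this follows by truncating the coordinates. Hence $|\Lambda_\Psi(\theta;\dot\theta)|\lesssim|\dot\theta|$.

Take $\dot\theta=\theta'-\theta$ and $\theta^\tau=\theta+\tau\dot\theta$ for $\tau\in[0,1]$. This is a system, because

$$
\Sigma^\tau=(1-\tau)\Sigma+\tau\Sigma'+2\tau(1-\tau)\big(\operatorname{tr}(\dot A_j\dot A_k)\big)_{j,k}\succeq0 .
$$

Differentiating in the polynomials and in the Gaussian covariance gives

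$$
\mathbb E_{\theta'}\Psi-\mathbb E_\theta\Psi=\int_0^1\Lambda_\Psi(\theta^\tau;\theta'-\theta)\,d\tau . \tag{8}
$$

This proves (a).

For (b), by (8) it suffices to show that $\theta\mapsto\Lambda_\Psi(\theta;\dot\theta)$ is continuous for each fixed direction. By density, we may assume that the direction involves only finitely many coordinates of $X$. Then $\dot\Sigma$ is continuous in $\theta$. Continuity of (7) follows from (a), after appending those coordinates to the system.

For (c), integration by parts gives

$$
\mathsf M_\Psi(\theta)=2\sum_j(\mathbb E_\theta\partial_j\Psi)A_j+\sum_{j,k}\mathbb E\big[\partial_{jk}\Psi(Z)\,\nabla q_j\nabla q_k^\top\big].
$$

By (a), the change in the coefficients of the first sum contributes $\mathcal O(|\theta'-\theta|)$ in Frobenius norm. Pair the second sum with a matrix $S$ satisfying $\|S\|_F\le1$. Put $Q=\nabla q_j^\top S\nabla q_k$, and define $Q'$ likewise. We have

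$$
\mathbb E\|S(\nabla q_k'-\nabla q_k)\|^2\le4\|A_k'-A_k\|_{\rm op}^2+\|b_k'-b_k\|^2,
$$

and the same holds with $S^\top$. Thus $\|Q'-Q\|_{L^2}\lesssim|\theta'-\theta|$.

It remains to compare $\mathbb E[Q\,\partial_{jk}\Psi(Z')]$ with $\mathbb E[Q\,\partial_{jk}\Psi(Z)]$. The quadratic polynomial $Q$ is bounded in $L^2$, and its matrix has nuclear norm at most $4\|A_j\|_F\|A_k\|_F$. Append $Q$ to both systems. The new entries of $\Gamma$ and $\Gamma'$ then differ by $\mathcal O(\max_i\|A_i'-A_i\|_{\rm op})$. Part (a) for the enlarged systems completes the proof. ∎

**Lemma 2.** *For each $n$, take $m$ vectors and $m$ symmetric matrices on $\mathbb R^{d_n}\subset\ell^2$, with Euclidean and Frobenius norms at most $M$. After an orthogonal change of coordinates in each $\mathbb R^{d_n}$, and along a subsequence, the vectors converge in $\ell^2$ and the matrices converge in operator norm to Hilbert–Schmidt operators.*

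*Proof.* List the vectors first. Then list the eigenvector of largest absolute eigenvalue of each matrix, then the second of each, and so on. Apply Gram–Schmidt. If $P$ projects onto the first $m(k+1)$ coordinates, each matrix satisfies $\|A-PAP\|_{\rm op}\le2M/\sqrt{k+1}$. A diagonal argument gives convergence, and Fatou's lemma bounds the Frobenius norms of the limits. ∎

**Limit models.** We identify $G$ with the system $(s_1,\dots,s_K,\ell_1,\dots,\ell_K)$ having $\Sigma=0$. Then $\rho$ is the distance between systems after the best relabeling.

More generally, consider systems of this shape in which the $\ell_i$ are affine and carry no noise, so that $\Sigma$ is a $K\times K$ matrix. Call such a system *admissible* if $K\le N$, the $\alpha_i$ are linearly independent, and

$$
\operatorname{rank}\Big(\sum_ia_iA_i\Big)>4N\quad\text{for all nonzero }a\in\ker\Sigma . \tag{9}
$$

Every limit of models in $\bigcup_d\mathcal G_d$ is admissible. Indeed, $\Sigma\succeq0$ by Fatou's lemma. For unit $a$, condition (A2) says that $\frac12a^\top\Gamma a$ exceeds the sum of the $4N$ largest squared singular values of $\sum_ia_iA_i$ by at least $\kappa^2$. This inequality passes to the limit, and it gives (9) when $\Sigma a=0$.

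The output of an admissible system is

$$
F=\sum_{i=1}^K\sigma(s_i(X)+\zeta_i)\,\phi(\ell_i(X)).
$$

Let $\mathcal T$ consist of the functions $\cos(tF+\omega^\top X)$ and $\sin(tF+\omega^\top X)$, where $|t|\le1$, $\|\omega\|\le1$, and $\omega$ has finite support. Lemma 1 applies to them once $\omega^\top X$ is appended to the system.

**Proposition 2.** *Let $\theta$ and $\theta'$ be admissible.*

*(a) If $\mathbb E_\theta\Psi=\mathbb E_{\theta'}\Psi$ for all $\Psi\in\mathcal T$, then $\theta=\theta'$ up to relabeling.*

*(b) Let $\dot\theta$ be a direction that keeps the $\ell_i$ affine and noiseless. If $\Lambda_\Psi(\theta;\dot\theta)=0$ for all $\Psi\in\mathcal T$, then $\dot\theta=0$.*

We prove Proposition 2 in Appendix B.4.

#### Proof of inequality (4)

Suppose that (4) fails. Then there are $G_n,G_n'\in\mathcal G_{d_n}$, where $n$ is now only an index, with

$$
\rho_n:=\rho(G_n,G_n')>0,\qquad D_n:=\|\Phi_{G_n}-\Phi_{G_n'}\|_*=o(\rho_n).
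$$

We may assume that both numbers of experts are constant in $n$. We may also assume that $d_n\to\infty$ or that $d_n=d$ is constant; in the latter case, read $\mathbb R^d$ for $\ell^2$.

**Global part.** By Lemma 2, we may assume that the systems $\theta_n,\theta_n'$ converge to admissible systems $\theta,\theta'$. Since $\rho_n$ is bounded, $D_n\to0$. Lemma 1(a) and Proposition 2(a) show that the limits agree up to relabeling. Thus the numbers of experts agree and $\rho_n\to0$. Label $G_n'$ so that $|\theta_n'-\theta_n|=\rho_n$.

**Local part.** The matrices $(A_{n,i}'-A_{n,i})/\rho_n$ need not be bounded in Frobenius norm, so Lemma 2 does not yet apply to them.

**Step 1 - Control of the normalized differences.** Apply Proposition 2(b) to directions that move only the intercepts $c_i$. It shows that the vectors $(\mathbb E_\theta\partial_i\Psi)_{i\le K}$, for $\Psi\in\mathcal T$, span $\mathbb R^K$. Choose $\Psi_1,\dots,\Psi_K$ that give a basis. By Lemma 1(a), the matrices $(\mathbb E_{\theta_n}\partial_i\Psi_k)_{k,i}$ have bounded inverses for large $n$.

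By the definition of $D_n$,

$$
\|\mathsf M_{\Psi_k}(\theta_n')-\mathsf M_{\Psi_k}(\theta_n)\|_{\rm op}\le2D_n .
$$

Solving the $K$ relations of Lemma 1(c) for the differences of the matrices gives

$$
\frac{A_{n,i}'-A_{n,i}}{\rho_n}=E_{n,i}+O_{n,i},\qquad\|E_{n,i}\|_F=\mathcal O(1),\qquad\|O_{n,i}\|_{\rm op}\to0,
$$

with $E_{n,i}$ symmetric.

**Step 2 - A nonzero limiting direction.** Apply Lemma 2 again, now including the $E_{n,i}$ and the normalized differences of all vector parameters. After new rotations and along a subsequence, $\theta_n$ and $\theta_n'$ converge to an admissible system, again called $\theta$. Moreover, $(\theta_n'-\theta_n)/\rho_n$ converges in norm to a direction $\dot\theta$, so $|\dot\theta|=1$.

Since $D_n=o(\rho_n)$, Lemma 1(b) gives $\Lambda_\Psi(\theta;\dot\theta)=0$ for all $\Psi\in\mathcal T$. This contradicts Proposition 2(b). ∎

#### Proof of inequality (5)

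We have $\mathbb E\widehat\Phi_n=\Phi_{G_*}$. Fix a unit vector $v\in\mathbb R^{d+1}$, put $W_k=(v^\top\bar X_k)^2$, and let

$$
S_v=\sup_{|t|\le1,\|\omega\|\le1}\Big|\frac1n\sum_kW_k\cos(tY_k+\omega^\top X_k)-\mathbb E\big[W_1\cos(tY_1+\omega^\top X_1)\big]\Big| .
$$

Let $e_k$ be independent random signs. Symmetrization and the contraction principle [20, Theorem 4.12], applied to the $1$-Lipschitz maps $y\mapsto W_k(\cos(y/W_k)-1)$, give

$$
\mathbb ES_v\lesssim\frac1n\,\mathbb E\Big\|\sum_ke_kW_k\,(1,Y_k,X_k^\top)\Big\|\lesssim\sqrt{d/n}.
$$

The $k$-th Doob martingale difference of $S_v$ is at most $(W_k+\mathbb EW_k)/n$ in absolute value. Here $W_k$ is sub-exponential and independent of the past. The conditional moment generating function of this difference is therefore at most $\exp(C\lambda^2/n^2)$ for $|\lambda|\le cn$. Hence

$$
\mathbb P\Big(S_v>\mathbb ES_v+C\big(\sqrt{\tau/n}+\tau/n\big)\Big)\le e^{-\tau}.
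$$

The same holds with the sine.

The real and imaginary parts of $\widehat\Phi_n-\Phi_{G_*}$ are symmetric. Their operator norms are at most twice the largest absolute value of their quadratic forms on a $1/4$-net of the sphere, which has at most $9^{d+1}$ points. With $\eta=(d+\log(1/\delta))/n$, a union bound gives $\|\widehat\Phi_n-\Phi_{G_*}\|_*\lesssim\sqrt\eta+\eta$ with probability at least $1-\delta$.

By (3) and (4), $\rho(\widehat G_n,G_*)\lesssim\sqrt\eta+\eta$. Since $\rho$ is bounded, the second term can be dropped. ∎

### B.4 Proof of Proposition 2

**Reduction to finite dimension.** Suppose that $W(X)\in L^2$ satisfies $\mathbb E[We^{\mathrm i\omega^\top X}]=0$ for all finitely supported $\omega$ in the unit ball. Then $W=0$, by analyticity in $\omega$, uniqueness of Fourier transforms and martingale convergence.

Given $X$, the output $F$ is bounded, so the conditional expectations below are entire in $t$. The two hypotheses thus imply, almost surely and for all $t$,

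$$
\text{(a)}\quad\mathbb E[e^{tF}\mid X]=\mathbb E[e^{tF'}\mid X],\qquad\qquad\text{(b)}\quad\mathbb E[\mathcal Ae^{tF}\mid X]=0. \tag{10}
$$

Here we view $F$ as the function $\sum_i\sigma(z_i)\phi(u_i)$, and

$$
\mathcal A=\sum_i\dot\ell_i(X)\partial_{u_i}+\sum_i\dot s_i(X)\partial_{z_i}+\frac12\sum_{i,j}\dot\Sigma_{ij}\partial_{z_i}\partial_{z_j}.
$$

For large $L$, the independence of the slopes and condition (9) persist on the first $L$ coordinates. For (9), this follows from compactness of the unit sphere of $\ker\Sigma$. Freeze the remaining coordinates. For almost every frozen value, (10) holds for all $x\in\mathbb R^L$, by Fubini's theorem and continuity.

It suffices to prove the conclusions for these frozen models. Indeed, there are finitely many relabelings, and a nonzero Gaussian polynomial of degree at most two vanishes with probability zero. Also, $\Gamma$ is determined by the $A_i$ and $\Sigma$, and $\dot\Gamma=0$ once $\dot A_i=0$ and $\dot\Sigma=0$.

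From now on $x\in\mathbb R^L$. Write $\zeta=M\xi$, where $M$ has full column rank $r$ and $\xi\sim\mathcal N(0,I_r)$, and put $Z=s(x)+M\xi$. A quadratic form that vanishes on a subspace of codimension $2N$ has rank at most $4N$. So (9) has the following consequence.

**(ND)** If $x$ ranges over an affine subspace of codimension at most $2N$ and $\xi$ ranges over $\mathbb R^r$, then no nontrivial linear combination of $Z_1,\dots,Z_K$ is constant.

**Lemma 3.** *Let $Z_1,\dots,Z_K$ be real polynomials with no nontrivial constant linear combination. Then $e^{Z_1},\dots,e^{Z_K}$ are algebraically independent over the ring of polynomials. So are $\sigma(Z_1),\dots,\sigma(Z_K)$.*

*Proof.* A relation has the form $\sum_aP_ae^{a^\top Z}=0$, with finitely many nonzero polynomials $P_a$. On a generic line, no $P_a$ vanishes identically and all differences of exponents are nonconstant. One term then dominates at infinity, a contradiction. The sigmoids generate the same field as the exponentials. ∎

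Choose affine coordinates $x=(u,w)$ with $u_i=\ell_i(x)$. We work near the set $u=0$, where all experts vanish. The gates on this set are

$$
g=g(w,\xi):=\sigma\big(s(0,w)+M\xi\big)\in(0,1)^K .
$$

**Lemma 4.** *If a real polynomial $Q(w,g,u)$ satisfies $\mathbb E_\xi\big[Q(w,g,u)\exp(\sum_iu_i^pg_i)\big]=0$ for all $w$ and $u$, then $Q=0$.*

*Proof.* Write $Q=\sum_\gamma u^\gamma Q_\gamma(w,g,u_1^p,\dots,u_K^p)$, with $\gamma\in\{0,\dots,p-1\}^K$. Different $\gamma$ contribute to disjoint monomials of the power series in $u$. It therefore suffices to treat an identity $\mathbb E[Q(w,g,\lambda)e^{\lambda^\top g}]=0$ that holds for all complex $\lambda$.

Replace each $\lambda_i$ in $Q$ by $\partial_{g_i}$, placed to the right of the coefficients. This defines a differential operator $\mathcal D$. By Fourier inversion, $\mathbb E[(\mathcal DP)(g)]=0$ for every $w$ and every smooth $P$ with compact support in $(0,1)^K$.

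Complete $M$ to an invertible matrix $(M,M_\perp)$, and use the coordinates $g=\sigma(s(0,w)+M\xi+M_\perp\eta)$. Then

$$
\mathcal D=\sum_{\gamma,\gamma'}a_{\gamma\gamma'}\,\partial_\xi^\gamma\partial_\eta^{\gamma'},\qquad a_{\gamma\gamma'}\in\mathcal B:=\mathbb R\Big[w,\ g,\ 1\big/\textstyle\prod_ig_i(1-g_i)\Big].
$$

The ring $\mathcal B$ is stable under $\partial_\xi$, because $\sigma'=\sigma(1-\sigma)$.

If $Q\ne0$, fix $\gamma'$ such that some $a_{\gamma\gamma'}$ is nonzero. Take $P=\chi(\xi)\eta^{\gamma'}$ near $\eta=0$, where $\chi$ is any compactly supported smooth function. Integration by parts in $\xi$ gives

$$
\sum_\gamma(\xi-\partial_\xi)^\gamma a_{\gamma\gamma'}=0\qquad\text{for all }(w,\xi),\text{ at }\eta=0 .
$$

By (ND) and Lemma 3, this is a formal identity in $\mathcal B[\xi]$. Its part of highest degree in $\xi$ is $\sum_{|\gamma|=k}a_{\gamma\gamma'}\xi^\gamma$, where $k$ is the largest order present. This part is nonzero, a contradiction. ∎

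#### Proof of part (a)

By (10), $F$ and $F'$ have the same law at every $x$.

**Step 1 - The common zero set.** Suppose that $\ell'(x_0)=0$. On the affine subspace $\{\ell'=0,\ \ell=\ell(x_0)\}$ we have $F'=0$. Hence $\sum_i\phi(\ell_i(x_0))\sigma(Z_i)=0$ there, for all $\xi$. By (ND) and Lemma 3, $\ell(x_0)=0$. By symmetry, $\ell$ and $\ell'$ have the same zero set. Thus $K=K'$ and $\ell'=U\ell$ for an invertible matrix $U$.

**Step 2 - Separating the experts from the gates.** Evaluate both outputs at $(\epsilon u,w)$, divide by $\phi_0\epsilon^p$, and let $\epsilon\to0$. With $g'$ denoting the gates of the second model on $u=0$, we obtain

$$
\sum_iu_i^pg_i\ \overset{d}{=}\ \sum_i(Uu)_i^pg_i'\qquad\text{for all }u,w. \tag{11}
$$

We claim that, for $p\ge2$, the matrix $U$ has exactly one nonzero entry in each row and column.

For $p\ge3$, take expectations in (11) and then Hessian determinants in $u$. This shows that $\prod_iu_i^{p-2}$ is proportional to $\prod_i(Uu)_i^{p-2}$. The claim follows by unique factorization.

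For $p=2$, average also over a standard Gaussian $w$. The first moment of (11) is a positive definite quadratic form, for which both coordinate systems $u$ and $Uu$ are orthogonal. On its unit sphere, $(u_i^2)_i$ ranges over a simplex. The second moment $\sum_{i,j}\mathbb E[g_ig_j]u_i^2u_j^2$ is strictly convex on this simplex, since the $g_i$ are linearly independent. Every maximizer therefore lies on a coordinate axis, and the same holds in the other system. So the two systems share an axis. Pass to its orthogonal complement and repeat.

Let $S$ be the entrywise $p$-th power of $U$. For every $p\ge1$, it is invertible and $((Uu)_i^p)_i=S(u_i^p)_i$. Comparing moments in (11) now gives

$$
g\ \overset{d}{=}\ h:=S^\top g'\qquad\text{for every }w. \tag{12}
$$

**Step 3 - $S$ is a permutation matrix.** On the open set $\Omega=\{(w,\xi'):h\in(0,1)^K\}$, define

$$
R_i=\frac{h_i}{1-h_i},\qquad\widetilde Z_i=\log R_i,\qquad\widetilde\xi=M^+\big(\widetilde Z-s(0,w)\big),
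$$

where $M^+$ is the pseudoinverse. By (12), each $w$-section of $\Omega$ has full measure, and $\widetilde Z\sim\mathcal N(s(0,w),\Sigma)$. By continuity, $\widetilde Z-s(0,w)$ lies in the range of $M$ throughout $\Omega$.

The map $\xi'\mapsto\widetilde\xi$ is thus an injective immersion that carries one standard Gaussian law to another. The two dimensions must agree, and the change of variables formula applies. On $\Omega$ we get

$$
\widetilde Z-s(0,w)=M\widetilde\xi,\qquad\widetilde\xi^\top\widetilde\xi-\xi'^\top\xi'=\log J^2. \tag{13}
$$

Here $J=\det(\partial\widetilde\xi/\partial\xi')$ is a rational function of $g'$, with $J=1$ if $r=0$.

By (ND), there are $K+1$ points $(w,\xi')$ at which $Z'$ takes affinely independent values. Choose a polynomial curve $\tau\mapsto(w(\tau),\xi'(\tau))$ through these points and through a point of $\Omega$. Along it, Lemma 3 applies to the polynomials $Z_j'(\tau)$. The functions $R_i$ and $J$ extend to $\tau\in\mathbb C$ as nonzero quotients of entire functions of finite order.

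Fix $\tau_0\in\mathbb C$, and let $\mathbf n\in\mathbb Z^K$ list the orders of the $R_i$ at $\tau_0$. Continue (13) analytically along a path that avoids all zeros and poles and finally approaches $\tau_0$ radially. Along this path,

$$
\widetilde Z=\mathbf n\log|\tau-\tau_0|+\mathcal O(1).
$$

The first identity in (13) gives $\mathbf n=MM^+\mathbf n$. In the second, the left side is $\|M^+\mathbf n\|^2\log^2|\tau-\tau_0|$ up to a logarithmic term, while the right side grows at most logarithmically. Hence $\mathbf n=0$.

So $R_i$ is an entire function of finite order without zeros. By Hadamard's factorization theorem, $R_i=e^{Q_i}$ for a polynomial $Q_i$, which we may take to be real. Differentiating $h_i=\sigma(Q_i)$ gives

$$
\sum_jS_{ji}\frac{dZ_j'}{d\tau}\,g_j'(1-g_j')=\frac{dQ_i}{d\tau}\,h_i(1-h_i).
$$

By Lemma 3, this is a formal identity in the variables $g_j'$. Its linear terms give $dZ_j'/d\tau=dQ_i/d\tau$ whenever $S_{ji}\ne0$, which can hold for only one $j$. Its quadratic terms then give $S_{ji}=1$. Since $S$ is invertible, it is a permutation matrix.

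**Step 4 - The scores.** After relabeling, $\ell'=\ell$. By (12), $\Sigma'=\Sigma$ and $s'(0,w)=s(0,w)$. Suppose that $s'\ne s$. Then

$$
(s'-s)(\epsilon u,w)=\epsilon^k\delta(u,w)+\mathcal O(\epsilon^{k+1})
$$

for some $k\ge1$ and a nonzero vector of polynomials $\delta$. Use the same $\zeta$ in both models. In (10a), take $x=(\epsilon u,w)$ and $t=1/(\phi_0\epsilon^p)$, subtract the two sides, and divide by $\epsilon^k$. Letting $\epsilon\to0$ gives

$$
\mathbb E\Big[\sum_iu_i^p\,\delta_i(u,w)\,g_i(1-g_i)\,\exp\Big(\sum_ju_j^pg_j\Big)\Big]=0 .
$$

Lemma 4 forces $\delta=0$, a contradiction. ∎

#### Proof of part (b)

Regard $g_i=\sigma(z_i)$ as free variables, and put $m_i=g_i(1-g_i)$. Then $\mathcal Ae^{tF}=\mathcal Qe^{tF}$, where

$$
\mathcal Q=t\sum_i\Big[\phi'(u_i)\dot\ell_ig_i+\phi(u_i)\dot s_im_i+\tfrac12\phi(u_i)\dot\Sigma_{ii}m_i(1-2g_i)\Big]+\frac{t^2}2\sum_{i,j}\dot\Sigma_{ij}\phi(u_i)\phi(u_j)m_im_j .
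$$

Substitute $x=(\epsilon u,w)$ and $t=1/(\phi_0\epsilon^p)$. This gives a Laurent series $\mathcal Q=\sum_{k\ge-1}\epsilon^kQ_k(w,g,u)$ with polynomial coefficients. For fixed $(u,w)$ and small $\epsilon\neq0$, it converges uniformly in $g\in[0,1]^K$.

Suppose that $Q_k$ is the first nonzero coefficient. Divide (10b) by $\epsilon^k$ and let $\epsilon\to0$. Then $Q_k$ satisfies the hypothesis of Lemma 4, a contradiction.

Thus $\mathcal Q$ vanishes as a polynomial in $g$. Its terms of degree four give $\dot\Sigma=0$. Its terms of degree two then give $\dot s_i=0$, and the remaining terms give $\dot\ell_i=0$. ∎

### B.5 Proof of Corollary 1

We check that (1) belongs to $\mathcal G_{Td}(2R,\kappa/2)$ with $N=HT$. Condition (A1) and the condition on the slopes are immediate.

For a unit vector $(a_{hj})$, the matrix of $\sum_{h,j}a_{hj}x_1^\top B_hx_j$ has block $(1,1)$ equal to $\sum_ha_{h1}(B_h+B_h^\top)/2$. Its block $(1,j)$ is $\frac12\sum_ha_{hj}B_h$ for $j\ge2$. Symmetrization does not increase the Frobenius norm and at most doubles the rank. So block $(1,j)$ is at distance at least $\frac\kappa2(\sum_ha_{hj}^2)^{1/2}$ from every matrix of rank at most $4N$. Summing squares over $j$ proves (A2).

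Now minimize (3) over the attention models that satisfy the hypotheses. The proof of (5) is unchanged. If $\mathcal L<\kappa$, the optimal relabeling matches experts that read the same token, and so $\sum_h\|\widehat v_h-v_h\|\le\mathcal L$. Otherwise this sum is at most $2HR\lesssim\mathcal L$.

For the comparison in Section 4.3, take a model that satisfies the hypotheses with slack and has $\operatorname{rank}B_1=d_k$. Perturb $B_1$ by traceless matrices whose rows lie in its row space. These form a space of dimension at least $dd_k-1$, on which (1) is Lipschitz from the Frobenius norm to $L^2$. The Fano argument of Appendix B.1 gives the lower bound. ∎

## C Additional Results: Softmax Gating

Let $2\le K\le N$, and replace the gates in (2) by $\operatorname{softmax}(s_1,\dots,s_{K-1},0)$. Impose (A1) and (A2) on the $K$ experts and the $K-1$ scores. A relabeling now also subtracts the new last score from all scores.

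**Theorem 3.** *Theorem 2 and the second bound of Proposition 1 hold for softmax gating. The experts again have sample complexity $\Theta(d\epsilon^{-2})$.*

*Proof.* The lower bound and Appendix B.3 use only that the gates are smooth with bounded derivatives. Relabelings act by invertible linear maps on the $K-1$ scores, so they preserve admissibility. It remains to adapt Appendix B.4, which uses the form of the gates in four places.

*Independence.* The gates $g_1,\dots,g_{K-1}$ generate the same field as $e^{Z_1},\dots,e^{Z_{K-1}}$, so Lemma 3 applies to them. The $K$ gates, including $g_K=1-\sum_{i<K}g_i$, are positive and linearly independent. Steps 1 and 2 use nothing else.

*Lemma 4.* Let $Q$ depend on $g_1,\dots,g_{K-1}$. After passing to the variables $\lambda$, fix $\lambda_K$, divide by $e^{\lambda_K}$, and use the variables $\lambda_i-\lambda_K$. Replace the cube by the open simplex and $\mathcal B$ by $\mathbb R[w,g,1/(g_1\cdots g_K)]$. Since $Z_i=\log(g_i/g_K)$ and $\partial g_i/\partial Z_j=g_i(\mathbf 1_{i=j}-g_j)$, the proof is unchanged.

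*Step 3.* Define $\Omega$ by the open simplex and take $R_i=h_i/h_K$ for $i<K$. As before, $R_i=e^{Q_i}$ along the curve. Put $Z_K'=0$ and

$$
H_i=\sum_jS_{ji}e^{Z_j'},\qquad H_i^\#=\sum_jS_{ji}\frac{dZ_j'}{d\tau}e^{Z_j'} .
$$

Differentiating $H_i/H_K=e^{Q_i}$ gives

$$
H_i^\#H_K-H_iH_K^\#=\frac{dQ_i}{d\tau}H_iH_K .
$$

By Lemma 3 and homogeneity, this is a formal identity in the $K$ exponentials. The linear forms $H_i$ and $H_K$ are not proportional. So $H_i$ divides $H_i^\#$, and $H_K$ divides $H_K^\#$, over $\mathbb R(\tau)$. The derivatives $dZ_j'/d\tau$ are distinct, so each column of $S$ has one nonzero entry. The identity $\sum_ih_i=\sum_jg_j'$ then makes $S$ a permutation matrix.

*Step 4 and part (b).* Write $tF=\sum_{j\le K}\lambda_jg_j$. As a polynomial in $g_1,\dots,g_{K-1}$, the derivative $\partial_{z_i}(tF)$ has leading part $-g_iP$, where $P=\sum_{j<K}(\lambda_j-\lambda_K)g_j$. The form $P$ is nonzero for generic $u$ and small $\epsilon$.

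The polynomial in Step 4 therefore has leading part $-P\sum_i\delta_ig_i$, which forces $\delta=0$. In part (b), the terms of degree four are $\frac12P^2\sum_{i,j}\dot\Sigma_{ij}g_ig_j$, so $\dot\Sigma=0$. The terms of degree two are then $-P\sum_i\dot s_ig_i$, so $\dot s=0$. Linear independence of the $K$ gates gives $\dot\ell=0$. ∎

## References

[1] F. Yan, H. Nguyen, P. Akbarian, N. Ho and A. Rinaldo. Sigmoid self-attention has lower sample complexity than softmax self-attention: A mixture-of-experts perspective. arXiv:2502.00281, 2025.

[2] J. Ramapuram et al. Theory, analysis, and best practices for sigmoid self-attention. arXiv:2409.04431, 2024.

[3] P. Akbarian, H. Nguyen, X. Han and N. Ho. Quadratic gating mixture of experts: Statistical insights into self-attention. arXiv:2410.11222, 2024.

[4] H. Nguyen, N. Ho and A. Rinaldo. Sigmoid gating is more sample efficient than softmax gating in mixture of experts. *NeurIPS*, 2024.

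[5] V. Nguyen, T. M. Pham, T. Cao, T. Dinh, H. Nguyen, N. Ho and A. Rinaldo. A statistical theory of gated attention through the lens of hierarchical mixture of experts. arXiv:2602.01468, 2026.

[6] S. Ghosh, H. Nguyen and A. Rinaldo. Sparsity saves compute, not samples: Oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039, 2026.

[7] S. Zucker, F. Lu and I. Seroussi. Statistical limits in learning multi-head attention interactions. arXiv:2612.02751, 2026.

[8] A. V. Makkuva, S. Oh, S. Kannan and P. Viswanath. Breaking the gridlock in mixture-of-experts: Consistent and efficient algorithms. *ICML*, 2019.

[9] S. Chen and Y. Li. Provably learning a multi-head attention layer. arXiv:2402.04084, 2024.

[10] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[11] R. Beran and P. W. Millar. Minimum distance estimation in random coefficient regression models. *Annals of Statistics* 22, 1994.

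[12] K.-C. Li. On principal Hessian directions for data visualization and dimension reduction: Another application of Stein's lemma. *Journal of the American Statistical Association* 87, 1992.

[13] N. Goyal, S. Vempala and Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

[14] N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics* 51, 2023.

[15] I. Nourdin and G. Poly. Convergence in law in the second Wiener/Wigner chaos. *Electronic Communications in Probability* 17, 2012.

[16] V. I. Bogachev, E. D. Kosov, I. Nourdin and G. Poly. Two properties of vectors of quadratic forms in Gaussian random variables. *Theory of Probability and Its Applications* 59, 2015.

[17] E. Nichani, A. Damian and J. D. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. *NeurIPS*, 2023.

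[18] G. Regts and A. Schrijver. Compact orbit spaces in Hilbert spaces and limits of edge-colouring models. *European Journal of Combinatorics* 52, 2016.

[19] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[20] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
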